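\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ds}{\Delta_{*}}
\DeclareMathOperator{\clip}{clip}

\title{The Price of Adaptivity:\\ Sharp Variance-Dependent Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many samples are needed to answer $k$ adaptively chosen queries, each with
variance at most $\sigma^2$ and range at most $\Delta$, to within error $\eps$?
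Shenfeld and Ligett showed that Gaussian noise addition succeeds with
$\max\{\Delta/\eps,\sigma^2/\eps^2\}\sqrt{k}$ samples, up to a logarithmic factor.
For $[0,1]$-valued queries, Gribelyuk et al.\ recently determined the optimal
rate up to polylogarithmic factors.

We determine the rate up to a constant factor, at constant confidence and for
$k$ at least polynomially large. It is
$(\Ds/\eps)\sqrt{k\ln(2\sigma^2/(\eps\Ds))}$, where
$\Ds=\min\{\Delta,\sigma^2/\eps\}$. For $[0,1]$-valued queries this is
$\sqrt{k\ln(1/\eps)}/\eps$, which improves both the known upper bound and the
known lower bound. When only the variance is bounded, we show that the rate is
$(\sigma^2/\eps^2)(\sqrt{k}+\ln(1/\delta))$ for every $k$ and every small failure
probability $\delta$. We also improve the guarantee of the Gaussian mechanism
itself, by a polynomial factor when the range is large.
\end{abstract}

\section{Introduction}

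An analyst who chooses each question after seeing the earlier answers can learn
about the particular sample in use, and can then ask a question on which that
sample misrepresents the population. \citet{DFHPRR15a} and \citet{HU14}
formalized this problem. Adding noise to the answers is an effective defense: it
allows $k$ adaptive queries to be answered from roughly $\sqrt{k}$ samples
\citep{DFHPRR15a,BNSSSU16}.

Those guarantees scale with the range $\Delta$ of the queries, whereas
non-adaptive error is governed mainly by their variance $\sigma^2$. \citet{SL23}
proved that the Gaussian mechanism has error $\eps$ with probability $1-\delta$
given
\begin{equation}\label{eq:SL}
 n=O\left(\max\left\{\frac{\Delta}{\eps},\frac{\sigma^2}{\eps^2}\right\}
 \sqrt{k}\,\ln\frac{k\sigma}{\delta\eps}\right)
\end{equation}
samples, and that $\Delta/\eps$ can be dropped for $\sigma^2$-sub-Gaussian queries.
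We improve this bound for the same mechanism, and then find the best bound that
any mechanism can achieve.

\begin{theorem}[Informal summary of the results]\label{thm:informal}
Let $\Delta\in[2\sigma,\infty]$, $\eps\le\sigma/60$, $\delta\le1/10$, and
$\Ds=\min\{\Delta,\sigma^2/\eps\}$.
\begin{itemize}
\item For $\delta=1/10$ and $k\ge(\Ds/\eps)^7$, the optimal sample size is
\[
 \Theta\left(\frac{\Ds}{\eps}\sqrt{k\ln\frac{2\sigma^2}{\eps\Ds}}\right)
 \qquad\text{(Theorems \ref{thm:reweight} and \ref{thm:lower}).}
\]
\item For $\Delta\ge\sigma^2/\eps$, including $\Delta=\infty$, and for all $k$ and
$\delta$, the optimal sample size is
\[
 \Theta\left(\frac{\sigma^2}{\eps^2}\left(\sqrt{k}+\ln\frac1\delta\right)\right)
 \qquad\text{(Theorems \ref{thm:huber} and \ref{thm:lower}).}
\]
\item For all $k$ and $\delta$, the Gaussian mechanism succeeds with sample size
\[
 O\left(\max\left\{\frac{\sigma\sqrt{\Delta}}{\eps^{3/2}},\frac{\sigma^2}{\eps^2}\right\}
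 \sqrt{k\ln\frac k\delta}
 +\max\left\{\frac{\Delta}{\eps},\frac{\sigma^2}{\eps^2}\right\}\ln\frac1\delta\right),
\]
and the terms with $\Delta$ can be dropped for sub-Gaussian queries
(Theorem \ref{thm:gauss}).
\end{itemize}
\end{theorem}

The first statement is new even for $[0,1]$-valued queries, where it reads
$\Theta(\sqrt{k\ln(1/\eps)}/\eps)$. The best previous bounds for that case were
$(\sqrt{k}/\eps+1/\eps^2)\cdot\mathrm{polylog}(k/(\eps\delta))$ from above
\citep{GLLMWYZ26} and $\Omega(\sqrt{k}/\eps+1/\eps^2)$ from below \citep{HU14,SU15}.
So the leading term needs no logarithm of $k$, but it does need a factor
$\sqrt{\ln(1/\eps)}$. The second statement improves on the sub-Gaussian version
of \eqref{eq:SL} while assuming only a variance bound. The third replaces the
coefficient $\Delta/\eps$ of $\sqrt k$ in \eqref{eq:SL} by its geometric mean with
$\sigma^2/\eps^2$, and the logarithm by a square root of a logarithm.

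Our first tool is a decoupling inequality (Lemma \ref{lem:decouple}). It compares
the mechanism with a simulator that sees a random half of the sample, and it
bounds an exponential moment of the overfitting. This is why $\ln(1/\delta)$ is
added to $\sqrt{k}$ in the second statement and does not multiply it.

The factor $\sqrt{\ln(1/\eps)}$ has a Bayesian explanation. Given the responses,
some elements of the domain are less likely to be in the sample than they were a
priori. A mechanism can compensate by reweighting its sample, as long as the
elements with a very small Bayes factor have total mass $O(\eps)$. Our upper bound
shows that this mass is roughly $\exp(-\Omega(n^2\eps^2/k))$. Our lower bound
exploits the same effect. The analyst halves the population about $\ln(1/\eps)$
times, each time keeping a half in which the sample is underrepresented.

\paragraph{Related work}
For variance-dependent error, \citet{FS17} use a private median of means to
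attain $\sigma^2\sqrt{k}/\eps^2$ up to logarithmic factors. \citet{Blanc23}
obtains related bounds by subsampling, also with logarithmic factors.
\citet{FS18} analyze noise scaled to the empirical variance, in expectation.
These mechanisms adapt to an unknown variance. Ours, like that of \citet{SL23},
are given a bound $\sigma$.

The idea of comparing a mechanism with a simulator on a random half-sample comes
from the leave-many-out KL stability of \citet{Blanc23}, which extends the notion
of \citet{FS18}. Those works bound mutual information. The exponential inequality
is our addition, and its proof uses the random-subset device familiar from
decoupling in probability. Our treatment of elements with a large accumulated
loss is inspired by the individual privacy filters of \citet{FZ21}. The use of
bounded noise to avoid a factor $\sqrt{\ln k}$ is due to \citet{DK22}, who obtain
$O(\sqrt{k\ln(1/(\eps\delta))}/\eps^2)$ for $[0,1]$-valued queries in most
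parameter regimes.

The closest work to Theorem \ref{thm:reweight} is \citet{GLLMWYZ26}. We take from
it the plan of learning sample weights from corrections, and the construction of
reference weights from truncated posterior ratios. What we add is a
variance-dependent bound on the mass lost to truncation that costs no logarithm
of $k$ (Lemma \ref{lem:bayes}). Their mechanism uses a hierarchy of correctors and
has a much smaller lower-order term than ours. We use it as a black box for
small $k$ (Proposition \ref{prop:allk}).

Our lower bound builds on the interactive fingerprinting attacks of \citet{HU14}
and \citet{SU15}, including their one-time pads, and on a form of the
fingerprinting lemma \citep{BSU17}. The repeated halving is the new step.
\citet{LT24} prove lower bounds in terms of the size of the domain, which we leave
unrestricted.

\section{Preliminaries}

\subsection{Setting}
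A dataset $S\sim D^n$ consists of $n$ independent draws from a distribution $D$ on
a domain $\X$. A \emph{query} is a function $q:\X\to\R$. In round $t\in[k]$ an
\emph{analyst} chooses a query $q_t$, and a \emph{mechanism} returns a response
$r_t$. The mechanism holds $S$, may keep state, and knows the numerical parameters
of the problem, but it does not know $D$. The analyst may know $D$, but learns
about $S$ only from the \emph{view} $v=(r_1,\dots,r_k)$.

In upper bounds we condition on the analyst's coins, so that $q_t$ is a function
of $r_1,\dots,r_{t-1}$. Restrictions on the queries are assumed to hold for every
view. This loses nothing, since the analyst can replace an inadmissible query by
$0$. All functions are assumed measurable.

\subsection{Notation}
For $f:\X\to\R$ we write $f(D)=\E_{X\sim D}f(X)$ and $f(s)=\frac1n\sum_if(s_i)$.
The projection onto an interval $I$ is $\clip_I$, and $\clip=\clip_{[-1,1]}$. For
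densities, $\chi^2(p\Vert p')=\int(p-p')^2/p'$. The letter $J$ denotes a uniformly
random subset of $[n]$, independent of everything else. We put $\xi_i=1$ for
$i\in J$ and $\xi_i=-1$ otherwise, and $s_J=(s_i)_{i\in J}$. All constants in
asymptotic notation are absolute.

\subsection{Definitions}

\begin{definition}[Accuracy and sample complexity]
A \emph{$(\sigma,\Delta)$-query} has variance at most $\sigma^2$ under $D$ and
satisfies $\sup q-\inf q\le\Delta$. A query is \emph{$\sigma^2$-sub-Gaussian} if
$\E e^{\lambda(q(X)-q(D))}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$.
A mechanism is \emph{$(\eps,\delta)$-accurate} for $k$ queries from a class if,
for every $D$ and every analyst using that class,
\[
 \Pr\Big[\max_{t\in[k]}|r_t-q_t(D)|>\eps\Big]\le\delta .
\]
We write $n^*=n^*(k,\sigma,\Delta,\eps,\delta)$ for the least $n$ such that every
domain admits an $(\eps,\delta)$-accurate mechanism for $k$
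$(\sigma,\Delta)$-queries.
\end{definition}

In all statements about $n^*$ we assume $\Delta\ge2\sigma$, $\eps\le\sigma/60$ and
$\delta\le1/10$. The first assumption is harmless, because the variance never
exceeds $\Delta^2/4$. Note that $\Ds=\min\{\Delta,\sigma^2/\eps\}\ge2\sigma$.

\begin{definition}[Gaussian mechanism and bounded noise]
The \emph{Gaussian mechanism} with parameter $\eta$ responds to $q$ with a draw
from $\mathcal N(q(s),\eta^2)$. By \emph{bounded noise} we mean a fresh random
variable $Z\in[-1,1]$ with density $\kappa(y)=\frac32(1-|y|)_+^2$.
\end{definition}

\section{Analyzing overfitting by decoupling}\label{sec:decouple}

Let $p(v|s)$ be the density of the view given the dataset. A \emph{simulator} is a
family of probability densities $p_J(\cdot|s)$ over views, one for each $J$ and
$s$. It appears only in the analysis and may depend on $D$. We call it
\emph{blind} if $p_J(\cdot|s)$ depends on $s$ only through $s_J$. Where $p(v|s)>0$,
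its \emph{loss} is
\[
 \ell(s,v)=\E_J\ln\frac{p(v|s)}{p_J(v|s)}\in(-\infty,\infty].
\]
A blind simulator cannot overfit the elements outside $J$. The next lemma
transfers this fact to the real interaction and to the whole sample.

\begin{lemma}[Decoupling]\label{lem:decouple}
For every simulator and every family of functions $g_v:\X\to\R$,
\begin{equation}\label{eq:decouple}
 \E\exp\left(\tfrac n2g_V(S)-\ell(S,V)\right)
 \le\E_J\E_S\int p_J(v|S)\prod_{i\notin J}e^{g_v(S_i)}\,dv .
\end{equation}
If the simulator is blind and $\E_{X\sim D}e^{g_v(X)}\le e^b$ for every $v$, then
the left side is at most $e^{nb/2}$.
\end{lemma}

\begin{proof}
Each index lies outside $J$ with probability $1/2$. So wherever $p(v|s)>0$,
Jensen's inequality gives
\[
 p(v|s)\,e^{\frac n2g_v(s)-\ell(s,v)}
 =\exp\E_J\Big[\ln p_J(v|s)+\sum_{i\notin J}g_v(s_i)\Big]
 \le\E_J\Big[p_J(v|s)\prod_{i\notin J}e^{g_v(s_i)}\Big].
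\]
Integrating over $v$ and $s$ proves \eqref{eq:decouple}. For the second claim,
apply \eqref{eq:decouple} to $g_v-b$. For fixed $J$ and $v$, integrating out each
$S_i$ with $i\notin J$ contributes a factor of at most $1$. The remaining density
integrates to $1$.
\end{proof}

\section{Half-sample stability}\label{sec:stab}

To use Lemma \ref{lem:decouple} we need to control the loss one round at a time.
For unbounded queries we will do so only on datasets that have not yet been
overfit. Fix $D$ and $\tau>0$. Suppose that each query $q$ is assigned a function
$z_q:\X\to[-1,1]$ with $z_q^2(D)\le\tau^2$. The datasets that are \emph{typical}
for $q$ are
\[
 \T_q=\left\{s:\ |z_q(s)-z_q(D)|\le\tau^2/4,\quad z_q^2(s)\le5\tau^2/4\right\}.
\]

\begin{definition}[Half-sample stability]
A stateless mechanism with response densities $p^q(\cdot|s)$ is
\emph{$\gamma$-half-sample stable} if there are densities $p_J^q(\cdot|s)$,
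depending on $s$ only through $s_J$, such that
\[
 \E_J\,\chi^2\big(p^q(\cdot|s)\,\Vert\,p^q_J(\cdot|s)\big)\le\gamma
 \qquad\text{for every $q$ and every $s\in\T_q$.}
\]
\end{definition}

Stability on typical datasets is enough to keep the dataset typical throughout
the interaction.

\begin{theorem}[Composition]\label{thm:comp}
If a $\gamma$-half-sample stable mechanism answers $k$ adaptive queries, then
\[
 \Pr\left[\exists t:\ S\notin\T_{q_t}\right]
 \le3k\exp\left(\frac{k\gamma}2-\frac{n\tau^2}{256}\right).
\]
\end{theorem}

Two different shifts of $\kappa$ have infinite $\chi^2$ divergence. The simulator
can avoid this by mixing in a little uniform noise.

\begin{lemma}[Stability of bounded noise]\label{lem:noise}
Let $\theta,\theta'\in[-1,1]$, $d=|\theta-\theta'|$ and $0<\omega\le1/2$. Then
\[
 \chi^2\Big(\kappa(\cdot-\theta)\,\Big\Vert\,
 (1-\omega)\kappa(\cdot-\theta')+\tfrac\omega4\one_{[-2,2]}\Big)
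 \le192d^2+144\frac{d^4}{\omega}+72\omega .
\]
\end{lemma}

Both statements are proved in Appendix \ref{apd:stab}.

\section{Variance-based generalization guarantees}\label{sec:upper}

We now state the upper bounds. Their full proofs are in Appendix \ref{apd:upper}.
The first concerns the unmodified Gaussian mechanism.

\begin{theorem}[Guarantees for the Gaussian mechanism]\label{thm:gauss}
Let $\eps>0$, $\delta\in(0,1)$, $\eta=\eps/\sqrt{8\ln(4k/\delta)}$ and
$\Lambda=\max\{\Delta/\eps,\sigma^2/\eps^2\}$. The Gaussian mechanism is
$(\eps,\delta)$-accurate for $k$ $(\sigma,\Delta)$-queries if
\[
 n\ge\max\left\{96\,\frac\sigma\eps\sqrt{\Lambda k\ln\frac{4k}\delta},\
 512\,\Lambda\ln\frac2\delta\right\}.
\]
For $\sigma^2$-sub-Gaussian queries and $\eps\le\sigma$, the same holds with
$\Lambda=\sigma^2/\eps^2$.
\end{theorem}

A version for arbitrary $\eta$ is given in Theorem \ref{thm:gaussExact}. To remove
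the range and the logarithm of $k$, we add bounded noise to a robust estimate of
the mean in the style of \citet{Huber64} and \citet{Catoni12}.

\begin{definition}[Huber mechanism]
Let $B=2\sigma^2/\eps$ and $\psi=\clip_{[-B,B]}$. Given $q$, the \emph{Huber
mechanism} finds the smallest $\theta$ with $\sum_i\psi(q(s_i)-\theta)=0$ and
returns $\theta+\frac\eps2Z$.
\end{definition}

\begin{theorem}[Guarantees under a variance bound alone]\label{thm:huber}
There is a constant $C$ such that, for $\eps\le\sigma/2$ and $\delta\in(0,1)$, the
Huber mechanism is $(\eps,\delta)$-accurate for $k$ $(\sigma,\infty)$-queries
whenever
\[
 n\ge C\,\frac{\sigma^2}{\eps^2}\left(\sqrt k+\ln\frac1\delta\right).
\]
\end{theorem}

When $\Delta\ll\sigma^2/\eps$, it is cheaper to let the sample become biased and
then correct the bias.

\begin{theorem}[Guarantees by reweighting]\label{thm:reweight}
If $k\ge(\Ds/(\eps\delta))^7$, then
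\[
 n^*=O\left(\frac{\Ds}{\eps}\sqrt{k\ln\frac{\sigma^2}{\eps\Ds\delta}}\right).
\]
\end{theorem}

\begin{proof}[Proof outline]
We split the data into three parts. On the first, the Huber mechanism centers each
query. On the second, we compute a weighted mean and add bounded noise. The third
checks this prediction, and each failed check triggers a gradient step on the
weights. Truncated inverse Bayes factors give a single weighting that is accurate
for all the queries, so only a few checks fail. The third part therefore reveals
little and stays accurate.
\end{proof}

For smaller $k$, we combine the centering step with batching and apply the
mechanism of \citet{GLLMWYZ26}. This replaces the term $\Delta^2/\eps^2$ in their
bound by $\sigma^2/\eps^2$.

\begin{proposition}[Any number of queries]\label{prop:allk}
Under the assumptions made for $n^*$, every finite domain admits an
$(\eps,\delta)$-accurate mechanism for $k$ $(\sigma,\Delta)$-queries with sample size
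\[
 \left(\frac{\Ds\sqrt k}{\eps}+\frac{\sigma^2}{\eps^2}\right)
 \mathrm{polylog}\left(\frac{k\sigma}{\eps\delta}\right).
\]
\end{proposition}

\section{A matching lower bound}\label{sec:lower}

The next bound applies to all mechanisms, including those that are inefficient or
whose responses are far from the empirical means. It uses only finite domains.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $k\ge1$,
\[
 n^*=\Omega\left(\frac{\Ds}{\eps}\sqrt{k\ln\frac{2\sigma^2}{\eps\Ds}}
 +\frac{\sigma^2}{\eps^2}\ln\frac1\delta\right).
\]
\end{theorem}

\begin{proof}[Proof outline]
The analyst asks queries of magnitude about $\Ds$, supported on a subpopulation
whose initial mass is about $\sigma^2/\Ds^2$. A phase of $m$ fingerprinting queries
finds a half of the subpopulation in which the sample is underrepresented. The
expected number of sample points per unit of mass starts at no more than $n$, and
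each phase lowers it by $\Omega(\Ds\sqrt m/\eps)$. This can be repeated until the
mass is about $\eps/\Ds$, that is, for $L\approx\ln(2\sigma^2/(\eps\Ds))$ phases.
The number cannot become negative, so $n=\Omega(L\Ds\sqrt{k/L}/\eps)$. The full
proof is in Appendix \ref{apd:lower}.
\end{proof}

Theorem \ref{thm:informal} follows. For its first statement, apply Theorem
\ref{thm:reweight} with $10^7k$ in place of $k$.

\section{Discussion}

The range of the queries affects the sample complexity only up to the threshold
$\Delta=\sigma^2/\eps$. Above it, we have determined $n^*$ up to a constant factor
for all $k$ and $\delta$. Below it, we have done so for polynomially large $k$ and
constant $\delta$. For the remaining parameters, Proposition \ref{prop:allk} matches
Theorem \ref{thm:lower} on finite domains, but only up to polylogarithmic factors.

Two questions remain below the threshold. The exponent $7$ in Theorem
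\ref{thm:reweight} comes from our simple checking step, and a hierarchy of checks
as in \citet{GLLMWYZ26} may lower it. We also do not know whether the dependence on
$\ln(1/\delta)$ in that theorem can be made additive, as it is in Theorem
\ref{thm:huber}.

\appendix

\section{Missing parts from Section \ref{sec:stab}}\label{apd:stab}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Fix $t$, and let $E_t$ be the event that $S\in\T_{q_j}$ for all $j<t$. Consider the
view of the first $t-1$ rounds, which determines $q_t$. The simulator
$p_J(v|s)=\prod_{j<t}p_J^{q_j}(r_j|s)$ is blind. Its loss is $\ell=\sum_{j<t}\ell_j$,
where $\ell_j=\E_J\ln(p^{q_j}(r_j|S)/p_J^{q_j}(r_j|S))$. If $S\in\T_{q_j}$, then by
Jensen's inequality
\[
 \E\left[e^{\ell_j}\mid S,r_1,\dots,r_{j-1}\right]
 \le\E_J\int\frac{p^{q_j}(r|S)^2}{p_J^{q_j}(r|S)}\,dr\le1+\gamma .
\]
Conditioning on one round at a time gives $\E[e^\ell\one_{E_t}]\le e^{k\gamma}$. In
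particular, $\ell$ is almost surely finite on $E_t$.

Let $f$ be one of $z_{q_t}$, $-z_{q_t}$ and $z_{q_t}^2$, and put $g=(f-f(D))/8$. Then
$|g|\le1$ and $g(D)=0$, so $\E_De^g\le1+g^2(D)\le e^{\tau^2/64}$. By the
Cauchy--Schwarz inequality and Lemma \ref{lem:decouple},
\[
 \E\left[e^{ng(S)/4}\one_{E_t}\right]
 \le\left(\E e^{ng(S)/2-\ell}\right)^{1/2}\left(\E[e^\ell\one_{E_t}]\right)^{1/2}
 \le e^{n\tau^2/256+k\gamma/2}.
\]
If $S\notin\T_{q_t}$, then $g(S)>\tau^2/32$ for one of the three choices of $f$.
Markov's inequality gives
$\Pr[E_t,\ S\notin\T_{q_t}]\le3e^{k\gamma/2-n\tau^2/256}$. Summing over $t$ completes
the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Write $p=\kappa(\cdot-\theta)$ and $\tilde p=\kappa(\cdot-\theta')$, and let $p'$ be
the mixture. Since $\sqrt\kappa$ is $\sqrt{3/2}$-Lipschitz, the function
$u=|\sqrt p-\sqrt{\tilde p}|$ satisfies $u^2\le\frac32d^2$. Hence
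\[
 (p-\tilde p)^2\le u^2(2\sqrt{\tilde p}+u)^2\le12d^2\tilde p+\tfrac92d^4 .
\]
Also $|\tilde p-p'|\le\frac32\omega$, so
$(p-p')^2\le24d^2\tilde p+9d^4+\frac92\omega^2$. All three densities are supported in
$[-2,2]$, where $p'\ge\max\{\tilde p/2,\omega/4\}$. Divide by $p'$ and integrate over
this interval.
\end{proof}

\section{Missing parts from Section \ref{sec:upper}}\label{apd:upper}

\subsection{The Gaussian mechanism}

\begin{theorem}[Exact version of Theorem \ref{thm:gauss}]\label{thm:gaussExact}
Let $\rho=k\sigma^2/(2n^2\eta^2)$ and $\beta=9\rho+\frac2n\ln\frac2\delta$. For $k$
adaptive $(\sigma,\Delta)$-queries, with probability at least $1-\delta$ the Gaussian
mechanism satisfies
\[
 \max_t|r_t-q_t(D)|\le\eta\sqrt{2\ln(4k/\delta)}+\sigma\sqrt{8\beta}+2\Delta\beta .
\]
For $\sigma^2$-sub-Gaussian queries and $\rho\le1/16$, this holds without the last
term.
\end{theorem}

\begin{proof}
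Subtracting $q_t(D)$ from each query and its response, we may assume $q_t(D)=0$.
As in the monitor argument of \citet{BNSSSU16}, let $t^*$ maximize $|r_t|$ and put
$Q=\mathrm{sign}(r_{t^*})q_{t^*}$. This is a function of the view. The error is at
most $Q(S)$ plus the largest absolute noise value, and the latter exceeds
$\eta\sqrt{2\ln(4k/\delta)}$ with probability at most $\delta/2$.

We will prove that
\begin{equation}\label{eq:mgf}
 \E\exp\left(\tfrac n2\lambda Q(S)\right)
 \le\exp\left(\tfrac n2(2\lambda^2\sigma^2+9\rho)\right)
\end{equation}
for all $\lambda>0$ in the sub-Gaussian case, and for $0<\lambda\le1/(2\Delta)$ and
$\rho<1/4$ in the bounded case. By Markov's inequality it then follows that
$Q(S)\le2\lambda\sigma^2+\beta/\lambda$ with probability at least $1-\delta/2$. The
theorem follows on taking $\lambda=\sqrt{\beta/2}/\sigma$ in the first case, and the
minimum of this and $1/(2\Delta)$ in the second. The bounded case with $\rho\ge1/4$ is
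immediate, since then $Q(S)\le\Delta\le2\Delta\beta$.

For a fixed view, put $\varphi_t(x)=\sum_{j\le t}q_j(x)^2/(2n^2\eta^2)$. This plays the
role of the similarity function of \citet{SL23}. It is determined by
$r_1,\dots,r_{t-1}$, and $\varphi_k(D)\le\rho$.

\emph{Sub-Gaussian case.} Let the simulator be the Gaussian mechanism with mean
\[
 \frac2n\sum_{i\in J}q_t(s_i)=q_t(s)+\frac1n\sum_i\xi_iq_t(s_i)
\]
in round $t$. It is blind. Expand the squares in the Gaussian densities. The terms
linear in $\xi$ average to zero, as do the products $\xi_i\xi_{i'}$ with $i\ne i'$.
Therefore $\ell(s,v)=\sum_i\varphi_k(s_i)$.

Take $g_v=\lambda Q+2\varphi_k$, so that $\frac n2g_v(s)-\ell(s,v)=\frac n2\lambda Q(s)$.
A centered $\sigma^2$-sub-Gaussian query satisfies
$\E_De^{aq^2/\sigma^2}\le(1-2a)^{-1/2}\le e^{2a}$ for $0\le a\le1/4$. The function
$4\varphi_k$ is the average over $t$ of $4\rho q_t^2/\sigma^2$, so convexity gives
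$\E_De^{4\varphi_k}\le e^{8\rho}$. By Cauchy--Schwarz,
$\E_De^{g_v}\le e^{\lambda^2\sigma^2+4\rho}$. Lemma \ref{lem:decouple} now yields
\eqref{eq:mgf}.

\emph{Bounded case.} Here $\varphi_k$ need not have a small exponential moment. We
therefore let the simulator see an element once its accumulated loss is large. Put
$H_t=\{x:\varphi_t(x)>1/4\}$. Then $\emptyset=H_0\subseteq\dots\subseteq H_k$ and
$D(H_k)\le4\rho<1$. Let the simulator be the Gaussian mechanism with mean
\[
 q_t(s)+\frac1n\sum_i\xi_iq_t(s_i)\one\{s_i\notin H_t\}
\]
in round $t$. The same expansion gives
\[
 \ell(s,v)=\sum_i\sum_t\frac{q_t(s_i)^2\one\{s_i\notin H_t\}}{2n^2\eta^2}
 \le\sum_i\min\{\varphi_k(s_i),1/4\}.
\]
Take $g_v=\lambda Q+2\varphi_k$ outside $H_k$ and $g_v=1$ on $H_k$. Since
$|\lambda Q|\le1/2$, we have $\frac n2\lambda Q(s)\le\frac n2g_v(s)-\ell(s,v)$. Moreover,
pointwise,
\[
 e^{g_v}\le1+\lambda Q+2\lambda^2Q^2+9\varphi_k .
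\]
Outside $H_k$ this follows from $e^u\le1+u+u^2$ for $|u|\le1$. On $H_k$ the right side
is at least $11/4>e$. Thus $\E_De^{g_v}\le\Gamma:=1+2\lambda^2\sigma^2+9\rho$.

It remains to bound the right side of \eqref{eq:decouple}. Fix $J$ and $S_J$. Let
$h_t$ equal $e$ on $H_t$ and a constant outside $H_t$, chosen so that $h_t(D)=\Gamma$.
This constant is nonnegative, because $eD(H_t)\le\E_De^{g_v}\le\Gamma$. Define
\[
 I_t=\E_{(S_i)_{i\notin J}}\int p_J(r_1,\dots,r_t|S)\prod_{i\notin J}h_t(S_i)\,
 dr_1\cdots dr_t .
\]
For fixed responses and $i\notin J$, the density $p_J(r_1,\dots,r_t|s)$ is constant as
$s_i$ ranges over $\X\setminus H_t$. So when it is integrated against a function of
$s_i$, only two things about that function matter: its values on $H_t$ and its mean.

The functions $e^{g_v}$ and $h_k$ agree on $H_k$, and the mean of $h_k$ is at least
that of $e^{g_v}$. Replacing one by the other, one coordinate at a time, shows that
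the quantity to be bounded is at most $I_k$. Next, $h_t$ does not depend on $r_t$, so
$r_t$ can be integrated out of $I_t$. The functions $h_t$ and $h_{t-1}$ agree on
$H_{t-1}$ and have equal means, so $I_t=I_{t-1}$. Hence $I_k=I_0=\Gamma^{n-|J|}$.
Finally,
\[
 \E_J\Gamma^{n-|J|}=\left(\frac{1+\Gamma}2\right)^n\le e^{n(\Gamma-1)/2},
\]
which proves \eqref{eq:mgf}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
The choice of $\eta$ and the bounds on $n$ give $\beta\le1/(128\Lambda)$. The three
terms in Theorem \ref{thm:gaussExact} are then at most $\eps/2$, $\eps/4$ and $\eps/4$.
In the sub-Gaussian case $\Lambda\ge1$, so $\rho\le1/16$.
\end{proof}

\subsection{The Huber mechanism}

\begin{proof}[Proof of Theorem \ref{thm:huber}]
Put $\tau=\eps/(2\sigma)\le1/4$ and $b=\eps/2$, so that $B=\sigma/\tau$ and
$b=\tau\sigma=\tau^2B$. For a query $q$ with mean $\mu$, take $z_q=\psi(q-\mu)/B$. Then
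$z_q^2(D)\le\tau^2$. Since $|y-\psi(y)|=(|y|-B)_+\le y^2/(4B)$, we also have
$|z_q(D)|\le\tau^2/4$.

\emph{Typical datasets give accurate responses.} Let $s\in\T_q$ and
$F(u)=\frac1n\sum_i\psi(q(s_i)-u)$. This function is continuous and nonincreasing, and
$|F(\mu)|=B|z_q(s)|\le b/2$. The fraction of indices with $|q(s_i)-\mu|>B/2$ is at most
$4z_q^2(s)\le5\tau^2<1/2$. Therefore
\begin{equation}\label{eq:slope}
 F(u)-F(u')\ge(u'-u)/2\qquad\text{for }\mu-B/2\le u\le u'\le\mu+B/2 .
\end{equation}
So $F$ has a unique zero $\theta$, which lies in $I=[\mu-b,\mu+b]$. The response is
within $2b=\eps$ of $\mu$.

\emph{Stability.} Let $F_J(u)=\frac2n\sum_{i\in J}\psi(q(s_i)-u)$. Let $\theta_J$ be the
largest $u\in I$ with $F_J(u)\ge0$, or $\mu-b$ if there is none. For $s\in\T_q$ and
$u\in I$,
\[
 F_J(u)-F(u)=\frac1n\sum_i\xi_i\psi(q(s_i)-u),\qquad
 \frac1n\sum_i\psi(q(s_i)-u)^2\le\left(\sqrt{5/4}\,\sigma+b\right)^2\le2\sigma^2 .
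\]
Let $x>0$. If $\theta_J>\theta+x$, then $\theta+x\in I$ and $F_J(\theta+x)\ge0$, while
$F(\theta+x)\le-x/2$ by \eqref{eq:slope}. If $\theta_J<\theta-x$, then $\theta-x\in I$
and $F_J(\theta-x)<0$, while $F(\theta-x)\ge x/2$. Hoeffding's inequality gives
\[
 \Pr_J\left[|\theta_J-\theta|>x\right]\le2e^{-nx^2/(16\sigma^2)}.
\]
Put $d=|\theta_J-\theta|/b$ and $\omega=1/(n\tau^2)$, which is at most $1/2$ for large
$C$. Integrating the tail bound gives $\E_Jd^2\le32\omega$ and
$\E_Jd^4\le1024\omega^2$.

Let the simulator return $\theta_J+bZ$ with probability $1-\omega$, and a uniform point
of $[\mu-2b,\mu+2b]$ otherwise. After an affine change of variable, Lemma
\ref{lem:noise} shows that the mechanism is $C_0\omega$-half-sample stable for an
absolute constant $C_0$. By Theorem \ref{thm:comp}, the failure probability is at most
\[
 3k\exp\left(\frac{C_0k}{2n\tau^2}-\frac{n\tau^2}{256}\right).
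\]
Since $n\tau^2\ge\frac C4(\sqrt k+\ln(1/\delta))$ and $\ln(3k)\le2\sqrt k$, this is at
most $\delta$ for large $C$.
\end{proof}

\subsection{Centering the queries}

For the rest of this appendix put $\tau=\sigma/\Ds\le1/2$ and $\alpha=\eps/(4\Ds)$. Note
that $\alpha\le\tau^2/4$. Call a query $z:\X\to[-1,1]$ \emph{normalized} if
$z^2(D)\le\tau^2$ and $|z(D)|\le\tau^2$.

\begin{lemma}[Centering]\label{lem:center}
An $(\alpha,\delta/2)$-accurate mechanism for $k$ normalized queries yields an
$(\eps,\delta)$-accurate mechanism for $k$ $(\sigma,\Delta)$-queries on the same domain,
using $O(\frac{\Ds}\eps(\sqrt k+\ln\frac1\delta))$ additional samples.
\end{lemma}

\begin{proof}
On separate data, run the Huber mechanism with accuracy
$\eps_0=\sigma^2/\Ds\le\sigma/2$ and failure probability $\delta/2$. Since
$\sigma^2/\eps_0^2\le\Ds/\eps$, its cost is as stated. Given $q$, obtain its response $c$.
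Submit $z=\clip((q-c)/(2\Ds))$ to the given mechanism, receive $y$, and return
$c+2\Ds y$.

Suppose that $|c-q(D)|\le\eps_0$. Then $\E_D(q-c)^2\le5\sigma^2/4$, so $z^2(D)\le\tau^2$.
The bias due to clipping satisfies
\[
 |c+2\Ds z(D)-q(D)|\le\frac{\E_D(q-c)^2}{8\Ds}\le\frac{\eps_0}2 .
\]
Hence $|z(D)|\le3\eps_0/(4\Ds)\le\tau^2$, and $z$ is normalized. If $\Ds=\Delta$, then no
clipping occurs and the bias is zero. Otherwise $\eps_0=\eps$. In both cases
$|y-z(D)|\le\alpha$ implies a total error of at most $\eps$.

Consider the modified interaction in which any $z$ that is not normalized is replaced
by $0$. In it, each of the two mechanisms faces an admissible analyst, whose coins
include the other mechanism's data. With probability at least $1-\delta$ both are
accurate. On that event no replacement occurs, so the modified and real interactions
coincide.
\end{proof}

\subsection{The mass of elements with a small Bayes factor}

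Let $K_i(x)=p(V|S_{<i},S_i=x)/p(V|S_{<i})$ be the Bayes factor of $x$ as the $i$th
element, given the view and the preceding elements. It is the density, with respect to
$D$, of the law of $S_i$ given $(V,S_{<i})$. Put
\[
 m_i=\E_{X\sim D}\left(1-8K_i(X)\right)_+ .
\]

\begin{lemma}\label{lem:bayes}
Let $T\ge\lambda\ge2$ and $nh\ge13\sqrt{\lambda T}$. Suppose an analyst issues $T$
adaptive queries $f_t:\X\to[-1,1]$ with $f_t^2(D)\le\tau^2$, and receives
$f_t(S)+hZ_t$. Then for every $i$,
\[
 \E\,m_i\le22\tau^2e^{-\lambda/2}+2\lambda^{3/2}/\sqrt T .
\]
\end{lemma}

\begin{proof}
Given the elements other than $S_i$, let $p_x$ be the density of the view when $S_i=x$.
Let $p_0$ be its density when the term $f_t(S_i)/n$ is omitted from every response. By
Jensen's inequality,
\begin{equation}\label{eq:hockey}
 \E\,m_i=\E\int\big(p(v|S_{<i})-8p(v|S_{<i},S_i=X)\big)_+dv
 \le\E\int\big(p_{X'}(v)-8p_X(v)\big)_+dv ,
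\end{equation}
where $X,X'\sim D$ are independent of each other and of the other elements. We bound
the right side with those other elements fixed.

\emph{Modifying the noise near the ends of its support.} Put $d_0=1/(nh)$ and
$\zeta=6\lambda d_0$, so that $\zeta+d_0<1$. For $|d|\le d_0$ and $|y|<1$, define
\[
 R_d(y)=\begin{cases}
 \kappa(y-d)/\kappa(y)&\text{if }|y|\le1-\zeta,\\
 1+3d^2/\zeta^2&\text{otherwise.}\end{cases}
\]
The set $\{|y|>1-\zeta\}$ has mass $\zeta^3$ under $\kappa$. Under $\kappa(\cdot-d)$ it has
mass $\frac12((\zeta+d)^3+(\zeta-d)^3)=\zeta^3+3\zeta d^2$. So $\kappa R_d$ is a
probability density, and its total variation distance from $\kappa(\cdot-d)$ is at most
$2\zeta^3$. From the formula for $\kappa$,
\[
 |R_d(y)-1|\le\frac{3|d|}{\max\{\zeta,1-|y|\}} .
\]
Hence $|R_d-1|\le1/(2\lambda)$ and $\E(R_d(Z)-1)^2\le27d^2$. For $|u|\le1/(2\lambda)$,
Taylor's theorem gives $(1+u)^{\pm\lambda}\le1\pm\lambda u+3\lambda^2u^2$, because
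$(1-\frac1{2\lambda})^{-\lambda-2}\le4$. Since $\E R_d(Z)=1$, we obtain
\begin{equation}\label{eq:moment}
 \E\,R_d(Z)^{\pm\lambda}\le1+81\lambda^2d^2 .
\end{equation}

\emph{Accumulating over the rounds.} Run the interaction according to $p_0$, and put
$L_t(x)=\prod_{j\le t}R_{d_0f_j(x)}(Z_j)$. Setting $S_i=x$ has the effect of shifting
$Z_j$ by $d_0f_j(x)$. Coupling one round at a time therefore shows that the density
$L_T(x)p_0$ is within total variation distance $2T\zeta^3$ of $p_x$.

Let $G_t(x)=L_t(x)^\lambda+L_t(x)^{-\lambda}-2\ge0$ and
$\gamma=81\lambda^2d_0^2\le\lambda/(2T)$. Under $p_0$ the view is independent of $X$, so
$\E f_t(X)^2\le\tau^2$. By \eqref{eq:moment} and $|f_t|\le1$,
\[
 \E G_t(X)\le\E G_{t-1}(X)+\gamma\,\E\left[f_t(X)^2(G_{t-1}(X)+2)\right]
 \le(1+\gamma)\E G_{t-1}(X)+2\gamma\tau^2 .
\]
As $G_0=0$, this gives $\E G_T(X)\le2\tau^2(1+\gamma)^T\le2\tau^2e^{\lambda/2}$.

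For $u\ge e$ we have $u^\lambda+u^{-\lambda}-2\ge u^\lambda/2\ge ue^{\lambda-1}/2$. Using
this and $e^2<8$,
\begin{align*}
 \big(L_T(X')-8L_T(X)\big)_+
 &\le L_T(X')\one\{L_T(X')>e\}+e\one\{L_T(X)<1/e\}\\
 &\le2e^{1-\lambda}\big(G_T(X')+G_T(X)\big).
\end{align*}
The expectation under $p_0$ is at most
$8e\tau^2e^{-\lambda/2}\le22\tau^2e^{-\lambda/2}$. Passing from the modified densities to
$p_{X'}$ and $p_X$ in \eqref{eq:hockey} adds at most
$9\cdot2T\zeta^3\le2\lambda^{3/2}/\sqrt T$.
\end{proof}

\subsection{The reweighting mechanism}

\begin{proof}[Proof of Theorem \ref{thm:reweight}]
The assumption on $k$ gives $\ln(1/\delta)\le\sqrt k$. So by Lemma \ref{lem:center} it is
enough to answer normalized queries with accuracy $(\alpha,\delta/2)$. Put
\[
 a=\frac\alpha6,\qquad M=\left\lfloor\frac{64}{a^2}\right\rfloor+1,\qquad T=k+M,\qquad
 \lambda=2\ln\frac{264\tau^2}{a\delta}.
\]
Increasing $k$ by a constant factor, we may assume $k\ge C_1(a\delta)^{-7}$ for a large
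constant $C_1$. Then $T\le2k$, $T\ge\lambda\ge2$, and
$2\lambda^{3/2}/\sqrt T\le a\delta/12$. Take independent datasets $S$ and $S'$ of sizes
\[
 n=\left\lceil\frac{104\sqrt{\lambda T}}a\right\rceil,\qquad
 n'=\left\lceil\frac2{a^2}\ln\frac{12T(2T+1)^M}\delta\right\rceil .
\]
We have $n'=O(a^{-4}\ln k)=O(\sqrt k/a)$, because $a^{-3}\le k^{3/7}$. Since
$\tau^2/a=24\sigma^2/(\eps\Ds)$, the total size is as claimed.

\emph{The mechanism.} It maintains a function $w:\X\to[0,8]$, initially $1$. Only the
values $w(S_i)$ need to be stored. Given $z$, it repeats the following \emph{trial}.
\begin{enumerate}
\item Compute $y=(wz)(S)+aZ$.
\item If $|y-z(S')|\le5a$, return $y$ and move to the next query.
\item Otherwise make a \emph{correction}: put $\chi=\mathrm{sign}(z(S')-y)$ and replace
$w$ by $\clip_{[0,8]}(w+a\chi z)$.
\end{enumerate}
After the $M$th correction the mechanism gives up and answers $0$ from then on. There
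are thus at most $T$ trials.

\emph{The checks are accurate.} We use the description-length argument of
\citet{DFHPRR15b}. Fix $S$, the noise and the analyst's coins. The query in a trial is
then determined by the outcomes of the earlier trials, each of which is an acceptance or
a sign. There are at most $T(2T+1)^M$ such sequences of outcomes. By Hoeffding's
inequality and a union bound, with probability at least $1-\delta/6$ every trial satisfies
\begin{equation}\label{eq:check}
 |z(S')-z(D)|\le a .
\end{equation}

\emph{Accurate weights exist.} Now fix $S'$ and the analyst's coins. The dataset $S$ is
accessed only through the queries $f=wz/8$, answered with noise of scale $h=a/8$. Each
such query is a function of the earlier noisy answers, and $|f|\le|z|$. Pad the
interaction to exactly $T$ queries with zeros, and let $V$ be the list of all the noisy
answers. Lemma \ref{lem:bayes} gives $\E m_i\le a\delta/6$. So $\frac1n\sum_im_i\le a$ with
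probability at least $1-\delta/6$.

Following \citet{GLLMWYZ26}, put $u_i=\min\{8,1/K_i(S_i)\}$. Each query $z$ used in a
trial is a function of $V$, and
\[
 \E\left[u_iz(S_i)\mid V,S_{<i}\right]=\E_{X\sim D}\left[\min\{8K_i(X),1\}\,z(X)\right].
\]
This is within $m_i$ of $z(D)$. Conditionally on $V$, apply the Azuma--Hoeffding
inequality to the variables $u_iz(S_i)\in[-8,8]$, and take a union bound over the trials.
The average of these variables is within $a$ of the average of their conditional means,
in every trial, except with probability $2Te^{-na^2/128}$. This is at most $\delta/6$ for
large $C_1$, because $na^2\ge a\sqrt k\ge k^{5/14}$. So with probability at least
$1-\delta/3$, every trial satisfies
\begin{equation}\label{eq:ref}
 \Big|\frac1n\sum_iu_iz(S_i)-z(D)\Big|\le2a .
\end{equation}

\emph{There are few corrections.} Assume \eqref{eq:check} and \eqref{eq:ref}. At a
correction we have $\chi(z(S')-y)>5a$, and so
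\[
 \frac\chi n\sum_i\big(u_i-w(S_i)\big)z(S_i)>5a-a-a-2a=a .
\]
Consider $\Phi=\frac1n\sum_i(w(S_i)-u_i)^2$, which is initially at most $64$. Clipping to
$[0,8]$ does not increase the distance to $u_i$. Each correction therefore lowers $\Phi$
by at least $2a^2-a^2=a^2$. Hence there are fewer than $M$ corrections, and the mechanism
never gives up. By \eqref{eq:check}, every returned value is within $6a=\alpha$ of $z(D)$.
\end{proof}

\subsection{Any number of queries}

We use Theorem 1.2 of \citet{GLLMWYZ26}: for $\alpha',\delta'\in(0,1)$ and any finite
domain, there is an $(\alpha',\delta')$-accurate mechanism for $k$ adaptive $[0,1]$-valued
queries that uses
$(\sqrt k/\alpha'+1/\alpha'^2)\cdot\mathrm{polylog}(2k/(\alpha'\delta'))$ samples.

\begin{proof}[Proof of Proposition \ref{prop:allk}]
By Lemma \ref{lem:center} it is enough to answer normalized queries with accuracy
$(\alpha,\delta/2)$. Group the data into batches of size
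$m=\lceil\tau^{-2}\rceil\le2\tau^{-2}$, and regard each batch as one draw from $D^m$. Given
$z$, let $W$ be its sum over a batch. Then $\E W=mz(D)$ and
\[
 \E e^{\pm W}\le\left(1+|z(D)|+z^2(D)\right)^m\le e^4 .
\]
Let $R=4+\ln(4/\alpha)$. Clipping $W$ to $[-R,R]$ changes its mean by at most
$\E e^{|W|-R}\le\alpha/2$. Apply the cited mechanism to the query
$(\clip_{[-R,R]}(W)+R)/(2R)$, with $\alpha'=m\alpha/(4R)<1$ and $\delta'=\delta/2$. Rescaling
its answer gives $z(D)$ to within $\alpha$. Up to the polylogarithmic factor, the number of
original samples used is
\[
 m\left(\frac{\sqrt k}{\alpha'}+\frac1{\alpha'^2}\right)
 =O\left(\frac{R\sqrt k}\alpha+\frac{R^2\tau^2}{\alpha^2}\right)
 =O\left(\frac{R\Ds\sqrt k}\eps+\frac{R^2\sigma^2}{\eps^2}\right),
\]
and $R=O(\ln(\sigma/\eps))$.
\end{proof}

\section{Missing parts from Section \ref{sec:lower}}\label{apd:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
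Suppose that $n$ samples suffice.

\emph{One query.} Consider a query with values $\pm\sigma$ whose mean is either $2\eps$ or
$-2\eps$. The KL divergence between these two distributions is at most
$12\eps^2/\sigma^2$. An accurate response distinguishes them with error probability at most
$\delta$ under each. The Bretagnolle--Huber inequality states that the two error
probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence
$2\delta\ge\frac12e^{-12n\eps^2/\sigma^2}$, and
$n=\Omega(\frac{\sigma^2}{\eps^2}\ln\frac1\delta)$.

\emph{Parameters.} Put
\[
 B=\min\left\{\frac\Delta2,\frac{\sigma^2}{60\eps}\right\},\qquad
 \pi=\frac{\sigma^2}{B^2}\le1,\qquad
 L=1+\left\lfloor\log_2\frac{\sigma^2}{60\eps B}\right\rfloor,\qquad
 a_j=\frac{5\cdot2^j\eps}{B\pi}.
\]
Then $B=\Theta(\Ds)$, $L=\Theta(\ln(2\sigma^2/(\eps\Ds)))$, and $a_j\le1/12$ for $0\le j<L$.
We must show that $n=\Omega(B\sqrt{kL}/\eps)$. If $k<L$, this follows from the one-query
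bound, since $L\le2^{L-1}\le\sigma^2/(60\eps B)$. So assume $k\ge L$, and put
$m=\lfloor k/L\rfloor\ge k/(2L)$.

\emph{The distribution.} Let $N$ be large in terms of $n$ and the other parameters, and
let $\X=\{\bot\}\cup([N]\times\{\pm1\}^k)$. For each \emph{label} $x\in[N]$, draw an
independent uniform key $y(x)\in\{\pm1\}^k$. The distribution $D$ gives mass $1-\pi$ to
$\bot$ and mass $\pi/N$ to each point $(x,y(x))$. The mechanism is accurate for every choice
of keys, and so also for random keys. Let $U$ be the set of labels that appear in the
sample. Then $|U|\le n$ and $\E|U|\le n\pi$.

\emph{The analyst.} Start with $P_0=[N]$. Phase $j=0,\dots,L-1$ sets a score $Y(x)=0$ for
each $x\in P_j$, and then runs $m$ rounds. Round $t$ of the interaction proceeds as follows.
\begin{enumerate}
\item Let $A=\{x\in P_j:|Y(x)|<10\sqrt m\}$. Draw $\theta$ uniformly from $[-1,1]$. Given
$\theta$, draw independent signs $c(x)$ with mean $\theta$, for $x\in A$.
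\item Ask the query that equals $B\,c(x)\,y_t(x)\,y'_t$ at the point $(x,y')$ if $x\in A$,
and equals $0$ elsewhere.
\item Put $\hat\theta=r_tN/(B\pi|A|)$, or $\hat\theta=0$ if $A$ is empty. Put
$g=\clip((\hat\theta-\theta)/a_j)$, and add $g\cdot(c(x)-\theta)$ to $Y(x)$ for each $x\in A$.
\end{enumerate}
A score is frozen once its label leaves $A$, so $|Y(x)|\le10\sqrt m+2\le12\sqrt m$. At the
end of the phase, each $x\in P_j$, frozen or not, is placed in $P_{j+1}$ independently with
probability
\begin{equation}\label{eq:keep}
 \frac12-\frac{Y(x)}{24\sqrt m}\in[0,1].
\end{equation}
Any rounds left after the last phase use the zero query. Every query has range at most
$2B\le\Delta$ and second moment at most $\pi B^2=\sigma^2$. In the phases, its mean is
$q_t(D)=\frac{B\pi}N\sum_{x\in A}c(x)$.

\emph{What the mechanism sees.} In round $t$, condition on the sample, the mechanism's
coins, the key bits of earlier rounds, and the analyst's earlier draws. The bits $y_t(x)$
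for $x\notin U$ are still independent and uniform. So the products $c(x)y_t(x)$, for
$x\in A\setminus U$, are independent of $(\theta,c)$. Condition on these products as well.
Then $(\theta,c)$ keeps its original law, and $\hat\theta$ is a function of
$(c(x))_{x\in A\cap U}$ alone.

\emph{Labels outside the sample.} It follows that, given the past, $\theta$ and $g$, the
score increments of the labels in $A\setminus U$ are independent, with mean $0$ and variance
at most $1$. So, conditionally on the state at the start of phase $j$, the final scores
satisfy
\[
 \E\,Y(x)^2\le m\quad\text{for }x\in P_j\setminus U,\qquad
 \E\Big(\sum_{x\in P_j\setminus U}Y(x)\Big)^2\le mN .
\]
By the second bound and \eqref{eq:keep}, the variable $|P_{j+1}|-|P_j|/2$ has second moment
$O(N+n^2)$. Hence $|P_j|/N\to2^{-j}$ in probability as $N\to\infty$, uniformly over
mechanisms. By the first bound, each label of $P_j\setminus U$ is frozen during the phase
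with probability at most $1/100$. The probability that more than $|P_j|/2$ of them are
frozen is therefore at most $1/50$.

So in any given round of phase $j$, we have $|A|\ge2^{-j}N/4$ with probability at least
$49/50-o(1)$. If this holds and the response is accurate, then
\[
 \Big|\hat\theta-\frac1{|A|}\sum_{x\in A}c(x)\Big|\le\frac{\eps N}{B\pi|A|}\le\frac45a_j .
\]
By Chebyshev's inequality, the probability that $|A|$ is this large and the average of the
$c(x)$ differs from $\theta$ by at least $a_j/5$ is $o(1)$. Since $\delta\le1/10$, for large
$N$ every round of phase $j$ satisfies
\begin{equation}\label{eq:close}
 \Pr\big[|\hat\theta-\theta|<a_j\big]\ge1/2 .
\end{equation}

\emph{Labels in the sample.} Use the conditioning described above. Given $\theta$, the signs
on $A\cap U$ have probability $w_\theta(c)=\prod_{x\in A\cap U}\frac{1+\theta c(x)}2$, and
\[
 (1-\theta^2)\,\partial_\theta w_\theta(c)=w_\theta(c)\sum_{x\in A\cap U}(c(x)-\theta).
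\]
When these signs are fixed, so is $\hat\theta$. Then $g$ is a Lipschitz function of $\theta$,
with derivative $-\one\{|\hat\theta-\theta|<a_j\}/a_j$ almost everywhere. Integrate by parts
in $\theta$, noting that $1-\theta^2$ vanishes at both endpoints. Summing over the signs and
removing the conditioning gives
\begin{align*}
 \E\Big[g\sum_{x\in A\cap U}(c(x)-\theta)\Big]
 &=\frac1{a_j}\E\left[(1-\theta^2)\one\{|\hat\theta-\theta|<a_j\}\right]+2\,\E[\theta g]\\
 &\ge\frac1{a_j}\left(\frac12-\frac13\right)-1\ \ge\ \frac1{12a_j}.
\end{align*}
Here we used \eqref{eq:close}, $\E\theta^2=1/3$, $\E|\theta|=1/2$ and $a_j\le1/12$. Summing
over the rounds of phase $j$, the final scores satisfy
$\E\sum_{x\in P_j\cap U}Y(x)\ge m/(12a_j)$.

\emph{Counting the remaining sample labels.} Let $\nu_j=2^j\,\E|P_j\cap U|$. By
\eqref{eq:keep},
\[
 \nu_{j+1}\le\nu_j-\frac{2^{j+1}}{24\sqrt m}\cdot\frac m{12a_j}
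 =\nu_j-\frac{B\pi\sqrt m}{720\,\eps}.
\]
Since $\nu_0\le n\pi$ and $\nu_L\ge0$, we conclude that
\[
 n\ge\frac{LB\sqrt m}{720\,\eps}\ge\frac{B\sqrt{kL}}{720\sqrt2\,\eps}.\qedhere
\]
\end{proof}

\end{document}
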